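# One Small Eigenvalue Suffices for the Multiverse Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiverse loss trains $m$ softmax classifiers, orthogonal class by class, on one representation. Littwin and Wolf bounded the cost of this constraint by a combination of the $m-1$ smallest eigenvalues of the feature kernel. We prove that the smallest eigenvalue alone controls the infimum of the cost, for any number of classifiers up to the dimension. The coefficient is explicit, does not involve the number of classes, and is best possible for every $m\ge4$. We also determine how many eigenvalues must vanish to guarantee that a cost of exactly zero is attained. The answer is $\lceil m/2\rceil$, except for $m=3$, where it is one.

## 1. Introduction

A network trained for classification is often kept for its representation, which is then reused on other tasks. It is therefore useful to know what a training loss demands of the representation. The multiverse loss of Littwin and Wolf [5] is a sum of $m$ cross entropy losses, one for each of $m$ linear classifiers, or heads. The $m$ weight vectors of each class must be mutually orthogonal. This loss has improved transfer in face recognition [5] and in language tasks [7].

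The main theorem of [5] relates the cost of orthogonality to the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of the feature kernel. Let $L^*$ be the optimal loss of one head. Theorem 4 of that paper gives orthogonal heads whose joint loss satisfies

$$J\le mL^*+\sum_{l=1}^{m-1}A_l\,\lambda_{d-l+1}.\tag{1}$$

Each additional head thus uses one more direction in which the data are nearly zero. The coefficients $A_l$ are not estimated. For two heads the coefficient is a sum over pairs of classes, and its terms have denominators that can vanish.

We show that all the heads can share a single direction. Put

$$k_m=\lceil m/2\rceil\quad(m\ne3),\qquad k_3=1.$$

Our main result (Thm. 3) gives, for all $2\le m\le d$ and $\varepsilon>0$, orthogonal heads with

$$J\le mL^*+A\lambda_d+\varepsilon\,\lambda_{d-k_m+1},\qquad A=\frac m2\Big(a^2+\frac{m-1}{d-1}\,\rho^2\Big).\tag{2}$$

Here $a$ and $\rho$ are the radii of the optimal weight vectors along and across the last eigenvector. In particular, $A\le mB^2$ when those vectors have norm at most $B$.

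The bound has three notable properties. (i) If $\lambda_d=0$, the infimum of $J$ is $mL^*$, even with $d$ heads. (ii) This infimum is attained once $k_m$ eigenvalues vanish, and no smaller number guarantees it (Thm. 4). (iii) For every $4\le m\le d$, the coefficient $A$ cannot be reduced (Thm. 5).

The gain comes from a symmetry of the softmax: adding one vector to all the weights of a head does not change its predictions. We give each head its own shift. These shifts provide most of the orthogonality at no cost, and only a correction has to be paid for.

## 2. Related work

Littwin and Wolf [5] introduced the loss and proved (1). They also recorded the shift symmetry, and used it to show that exactly optimal orthogonal heads are strongly constrained when the features have full rank. We keep their idea of perturbing an optimal classifier along eigenvectors with small eigenvalues. Their construction for (1) does not use shifts.

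Malkiel and Wolf [7] applied the loss to the fine-tuning of language models, starting from $m=d=1024$ heads and pruning the weaker ones. Some of their runs keep more than 900 heads. In this regime (1) involves almost the entire spectrum. Their study is empirical, and we know of no earlier improvement of (1).

Making one list of vectors orthogonal by appending coordinates is a familiar operation; see, for example, [2]. Minimizing the number of new coordinates amounts to minimizing the rank of a positive semidefinite matrix with prescribed off-diagonal entries, as in factor analysis. For generic entries this rank is at least the Ledermann bound $(2m+1-\sqrt{8m+1})/2$ [4, 9]. In our problem there is one list for each class, and we may choose shifts common to all the lists. This leads to the different threshold $k_m$.

Our proofs use several standard tools: Hoeffding's lemma [3], Löwdin's symmetric orthogonalization [6], and basic semialgebraic geometry [1]. Lemma 2 is a tangent space count of the kind used in factor analysis [9]. It ends with an elementary fact about coordinatewise products of subspaces that is familiar from coding theory [8].

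## 3. Preliminaries and notation

We follow the notation of [5] where possible. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $c,\ n,\ d,\ m$ | Numbers of classes, samples, features and heads |
| $D=[d_1\dots d_n]$ | The $d\times n$ feature matrix; sample $i$ has label $y_i$ |
| $F=[f_1\dots f_c],\ b$ | Weights and biases of one head |
| $F^*,\ b^*,\ L^*$ | A minimizer of the loss, and the minimum value |
| $K=DD^\top$ | The kernel, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ |
| $v$ | A unit eigenvector of $K$ for $\lambda_d$ |
| $a$ | $\frac12(\max_j v^\top f_j^*-\min_j v^\top f_j^*)$ |
| $\rho$ | Radius of the smallest ball containing the projections of the $f_j^*$ on $v^\perp$ |
| $B$ | Any positive upper bound on the norms of the $f_j^*$ |
| $\mathbf 1$ | The all-ones vector |

*Table 1. Notation.*

The loss of one head is

$$L(F,b)=-\sum_{i=1}^n\log\frac{e^{d_i^\top f_{y_i}+b_{y_i}}}{\sum_{j}e^{d_i^\top f_j+b_j}}.$$

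As in [5], we assume that it has a minimizer. An *orthogonal system* is a family of heads $(F^r,b^r)$, $r=1,\dots,m$, such that $f_j^r\perp f_j^s$ for all $j$ and all $r\ne s$. Its joint loss is $J=\sum_rL(F^r,b^r)\ge mL^*$.

We assume $2\le m\le d$ throughout, since larger $m$ forces some weight vectors to vanish. Our constructions have nonzero weight vectors. Our lower bounds hold even when zero vectors are allowed.

Hoeffding's lemma [3] states that a random variable $X$ with values in $[-h,h]$ satisfies

$$\log\mathbb E e^X-\mathbb EX\le h^2/2.\tag{3}$$

For $\Psi=[\psi_1\dots\psi_c]$, define the excess loss $\mathcal E(\Psi)=L(F^*+\Psi,b^*)-L^*$. Let $\mathbb E_i$ denote expectation over a class $j$ drawn from the softmax distribution of $(F^*,b^*)$ at $d_i$.

**Lemma 1.** *We have*

$$\mathcal E(\Psi)=\sum_{i=1}^n\Big(\log\mathbb E_i\,e^{d_i^\top\psi_j}-\mathbb E_i\,d_i^\top\psi_j\Big).\tag{4}$$

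*The function $\mathcal E$ is convex, and $\mathcal E(\Psi+u\mathbf 1^\top)=\mathcal E(\Psi)$ for every $u\in\mathbb R^d$. If all the $\psi_j$ have norm at most $\eta$ and lie in the range of an orthogonal projection $\Pi$, then*

$$\mathcal E(\Psi)\le\tfrac12\eta^2\operatorname{tr}(\Pi K).\tag{5}$$

*Proof.* The definition of $L$ gives $\mathcal E(\Psi)=\sum_i(\log\mathbb E_ie^{d_i^\top\psi_j}-d_i^\top\psi_{y_i})$. The derivative of $L$ at $F^*$ in the direction $\Psi$ is zero, so $\sum_id_i^\top\psi_{y_i}=\sum_i\mathbb E_id_i^\top\psi_j$. This proves (4), from which convexity and shift invariance follow. For (5), apply (3) with $h=\eta\|\Pi d_i\|$ and sum over $i$. ∎

## 4. Upper bounds on the joint loss

We begin with the construction that uses a single eigenvector. It also lets us prescribe a common norm for all the weight vectors. The constant $A$ is the one in (2).

**Theorem 1.** *For every $R>0$ there is an orthogonal system with $\|f_j^r\|=R$ for all $j,r$ and*

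$$J\le mL^*+\bigg(\sqrt{A\lambda_d}+\frac{\rho^2}{R}\sqrt{\frac{m^3\operatorname{tr}K}{8}}\bigg)^2.\tag{6}$$

*In particular, $\inf J\le mL^*+A\lambda_d\le m(L^*+B^2\lambda_d)$.*

*Proof.* After a shift of $F^*$, we may write $f_j^*=g_j+a_jv$ with $g_j\perp v$, $\|g_j\|\le\rho$ and $|a_j|\le a$.

*The construction.* The $m\times m$ matrix $mI-\mathbf 1\mathbf 1^\top$ is positive semidefinite of rank $m-1\le d-1$. It is therefore the Gram matrix of some vectors $w_1,\dots,w_m\in v^\perp$, and these sum to zero. The matrix $W$ with columns $v+w_r$ satisfies $W^\top W=mI$.

For each class $j$, let $Y_j$ be the $d\times m$ matrix with columns $g_j-(w_r^\top g_j)v$. Then

$$(W^\top Y_j)_{rs}=w_r^\top g_j-w_s^\top g_j,$$

so $W^\top Y_j$ is antisymmetric. Hence $X_j=\frac R{\sqrt m}W+Y_j$ satisfies

$$X_j^\top X_j=R^2I+Y_j^\top Y_j.$$

Put $\omega=(w_r^\top g_j)_{r\le m}$. We have $Y_j^\top Y_j=\|g_j\|^2\mathbf 1\mathbf 1^\top+\omega\omega^\top$, where $\omega\perp\mathbf 1$ and $\|\omega\|^2\le m\|g_j\|^2$. So $Y_j^\top Y_j$ has operator norm at most $m\rho^2$.

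Let $f_j^1,\dots,f_j^m$ be the columns of $\widehat X_j=RX_j(X_j^\top X_j)^{-1/2}$, and let $b^r=b^*$. These columns are orthogonal and have norm $R$. In operator norm,

$$\|\widehat X_j-X_j\|=\|(X_j^\top X_j)^{1/2}-RI\|\le\eta:=\frac{m\rho^2}{2R}.$$

Consequently

$$F^r=F^*+\tfrac R{\sqrt m}(v+w_r)\mathbf 1^\top+\Psi^r+E^r,\qquad \psi_j^r=-(a_j+w_r^\top g_j)\,v,$$

where the columns of $E^r$ have norm at most $\eta$. By shift invariance, $J-mL^*=\sum_r\mathcal E(\Psi^r+E^r)$.

*The loss.* Apply one uniformly random orthogonal transformation of $v^\perp$ to all the $w_r$, and write $\mathbb E_w$ for the expectation. Each $w_r$ is then uniform on the sphere of radius $\sqrt{m-1}$ in dimension $p=d-1$. The odd moments of $w_r^\top g_j$ vanish, and

$$\mathbb E_w(w_r^\top g_j)^{2l}=\frac{(2l-1)!!\,(m-1)^l\|g_j\|^{2l}}{p(p+2)\cdots(p+2l-2)}\le(2l-1)!!\Big(\frac{(m-1)\rho^2}{p}\Big)^l.$$

Therefore $\mathbb E_we^{\zeta w_r^\top g_j}\le\exp\big(\zeta^2(m-1)\rho^2/(2p)\big)$ for every real $\zeta$. Jensen's inequality and (3) now give

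$$\begin{aligned}
\mathbb E_w\Big[\log\mathbb E_ie^{\zeta(a_j+w_r^\top g_j)}-\zeta\,\mathbb E_i(a_j+w_r^\top g_j)\Big]
&\le\frac{\zeta^2(m-1)\rho^2}{2p}+\log\mathbb E_ie^{\zeta a_j}-\zeta\,\mathbb E_ia_j\\
&\le\frac{\zeta^2A}{m}.
\end{aligned}$$

Take $\zeta=-t\,v^\top d_i$ and sum over $i$ and $r$. Since $\sum_i(v^\top d_i)^2=\lambda_d$, we obtain

$$\mathbb E_w\sum_r\mathcal E(t\Psi^r)\le t^2A\lambda_d\qquad(t\in\mathbb R).$$

For $0<\theta<1$, convexity and (5) then yield

$$\mathbb E_wJ-mL^*\le\mathbb E_w\sum_r\Big[(1-\theta)\,\mathcal E\Big(\frac{\Psi^r}{1-\theta}\Big)+\theta\,\mathcal E\Big(\frac{E^r}\theta\Big)\Big]\le\frac{A\lambda_d}{1-\theta}+\frac{m\eta^2\operatorname{tr}K}{2\theta}.$$

The infimum of the right side over $\theta$ is the squared term in (6). Some choice of the $w_r$ has $J\le\mathbb E_wJ$, which proves (6). The last assertion follows by letting $R\to\infty$ and using $a,\rho\le B$. ∎

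Thm. 1 approaches its limit through large weights. The next construction keeps the weights of order $mB$. It groups the heads in pairs and spends one eigenvector on each pair.

**Theorem 2.** *Let $k=\lceil m/2\rceil$. There is an orthogonal system with $0<\|f_j^r\|\le4kB$ for all $j,r$ and*

$$J\le mL^*+\frac m2(4k+1)^2B^2\sum_{l=1}^k\lambda_{d-l+1}.$$

*Proof.* Let $\nu_1,\dots,\nu_k$ be orthonormal eigenvectors for the $k$ smallest eigenvalues, and let $\Pi$ be the projection on their span. Since $m\le d$, there are orthonormal vectors $u_1,\dots,u_{\lfloor m/2\rfloor}$ perpendicular to this span. Index the heads by pairs $(l,\pm)$ with $l\le k$. If $m$ is odd, put $u_k=0$ and omit the head $(k,-)$. Set $t=2kB$.

Fix a class $j$, and put $g=(I-\Pi)f_j^*$ and $\gamma_l=u_l^\top g$. Consider the equation

$$k\mu^2-2t\mu+\|g\|^2-\sum_l\gamma_l^2=0.$$

Its constant term lies in $[0,B^2]$, so its roots are real. Let $\mu$ be the larger one. Then $\mu\ge t/k=2B\ge2|\gamma_l|$. Define

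$$\beta_l=\sqrt{\mu^2-\gamma_l^2},\qquad x=g+\sum_l\beta_l\nu_l,\qquad \xi_{l,\pm}=t\Big(\pm u_l-\frac{\mu\pm\gamma_l}{\beta_l}\,\nu_l\Big).$$

The choice of $\mu$ gives $\|x\|^2=2t\mu$, and direct calculation gives $x^\top\xi_{l,\pm}=-t\mu$.

The $m$ vectors $\xi_{l,\pm}$ are mutually orthogonal. This is clear for different $l$, and within a pair it follows from $(\mu+\gamma_l)(\mu-\gamma_l)=\beta_l^2$. They are nonzero, and $\|\xi_{l,\pm}\|^2\le t^2\big(1+\frac{\mu\pm\gamma_l}{\mu\mp\gamma_l}\big)\le4t^2$.

Set $f_j^{l,\pm}=x+\xi_{l,\pm}$ and use the biases $b^*$. For any two of the vectors $\xi,\xi'$, equal or not,

$$(x+\xi)^\top(x+\xi')=2t\mu-2t\mu+\xi^\top\xi'=\xi^\top\xi'.$$

So the weights are orthogonal, nonzero, and of norm at most $2t=4kB$. Finally,

$$f_j^{l,\pm}=f_j^*\pm tu_l+\Pi\big(f_j^{l,\pm}-f_j^*\big).$$

The middle term does not depend on $j$, and the last term has norm at most $(4k+1)B$. Lemma 1 gives the bound. ∎

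Together, the two constructions give our main result.

**Theorem 3.** *For all $2\le m\le d$ and $\varepsilon>0$, there is an orthogonal system with nonzero weight vectors such that*

$$mL^*\le J\le mL^*+\frac m2\Big(a^2+\frac{m-1}{d-1}\rho^2\Big)\lambda_d+\varepsilon\,\lambda_{d-k_m+1}.$$

*Proof.* If $\lambda_{d-k_m+1}>0$, apply Thm. 1 with $R$ large. Otherwise the $k_m$ smallest eigenvalues vanish, and for $m\ne3$ Thm. 2 gives $J=mL^*$.

It remains to treat $m=3$ with $\lambda_d=0$. Take $g_j$ and $w_1,w_2,w_3$ as in the proof of Thm. 1. For large $t$, the numbers

$$P_j^{rs}=-(g_j+tw_r)^\top(g_j+tw_s)=t^2+O(t)\qquad(r\ne s)$$

are all positive. For $\{r,s,s'\}=\{1,2,3\}$, put

$$f_j^r=g_j+tw_r+\sqrt{P_j^{rs}P_j^{rs'}/P_j^{ss'}}\;v,\qquad b^r=b^*.$$

The coefficients of $v$ in $f_j^r$ and $f_j^s$ have product $P_j^{rs}$, so the system is orthogonal. Each head differs from $F^*$ by a shift and by multiples of $v$. Since $D^\top v=0$, each head has loss $L^*$. ∎

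These upper bounds also cover the $S_w$-orthogonality of [5], which requires $f_j^{r\top}S_wf_j^s=0$, whenever the within class covariance $S_w$ is positive definite. One applies them to the features $S_w^{-1/2}d_i$ and the weights $S_w^{1/2}f_j$.

## 5. Optimality of the bounds

We now show that neither the index $k_m$ nor the coefficient $A$ in Thm. 3 can be improved. Both proofs rest on a geometric statement. For $V=[v_1\dots v_m]\in\mathbb R^{p\times m}$, with $p\ge1$, and for $k\ge0$, define

$$S_k(V)=\big\{g\in\mathbb R^p:\ \text{for some }\alpha_1,\dots,\alpha_m\in\mathbb R^k,\text{ the vectors }(g+v_r,\alpha_r)\text{ are mutually orthogonal}\big\}.$$

This is the set of class weights that the shifts $V$ can serve when $k$ coordinates are free.

We use two standard facts about semialgebraic sets [1]. First, a projection of a semialgebraic set is semialgebraic. Second, if the projection of a semialgebraic set $T\subseteq\mathbb R^p\times\mathbb R^q$ on $\mathbb R^p$ has an interior point, then $T$ contains the graph of a $C^1$ map defined on a nonempty open subset of $\mathbb R^p$.

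**Lemma 2.** *If $S_k(V)$ has an interior point, then $k\ge k_m$.*

*Proof.* On some nonempty open set, we may choose $C=[\alpha_1\dots\alpha_m]$ as a $C^1$ function of $g$. Shrink this set so that

$$H=\ker C\qquad\text{and}\qquad Z=H\cap\mathbf 1^\perp$$

have constant dimensions. Shrink it again to avoid the points $-v_r$ and the finitely many hyperplanes

$$(v_r-v_s)^\top(g+v_{s'})=0\qquad(v_r\ne v_s).\tag{7}$$

Put $Y=V+g\mathbf 1^\top$. The matrix $\Lambda=Y^\top Y+C^\top C$ is diagonal and positive definite, so $Y$ is injective on $H$.

Fix a point $g$ and differentiate in an arbitrary direction $\dot g$. With $h=Y^\top\dot g$, we get

$$\dot\Lambda=h\mathbf 1^\top+\mathbf 1h^\top+\dot C^\top C+C^\top\dot C.\tag{8}$$

Write $z\circ z'$ for the coordinatewise product, and let $Z^{(2)}$ be the span of all $z\circ z'$ with $z,z'\in Z$. By (8), $z^\top\dot\Lambda z'=0$ for $z,z'\in Z$. Thus the diagonal of $\dot\Lambda$ is perpendicular to $Z^{(2)}$.

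We claim that there are a vector $\xi\in\mathbb R^m$ and an injective linear map $T:H\to H$ such that

$$\xi^\top\dot\Lambda z=\dot g^\top YTz\qquad\text{for all }z\in H\text{ and all }\dot g.\tag{9}$$

If $H\ne Z$, choose $\xi\in H$ with $\mathbf 1^\top\xi=1$. Then (8) gives (9) with $Tz=z+(\mathbf 1^\top z)\xi$. This map is injective because $\mathbf 1^\top Tz=2\,\mathbf 1^\top z$.

If $H=Z$, then $\mathbf 1$ lies in the range of $C^\top$ throughout the open set. Let $e$ be the solution of $C^\top e=\mathbf 1$ that lies in the range of $C$. It is a $C^1$ function of $g$, because $C$ has constant rank. Differentiating $e^\top C=\mathbf 1^\top$ shows that $e^\top\dot Cz=0$ for $z\in H$. Choose $\xi$ with $C\xi=e$. Then $\mathbf 1^\top\xi=\|e\|^2>0$, and (8) gives (9) with $Tz=\|e\|^2z$. This proves the claim.

Suppose that $z\in H$ and $\xi\circ z\in Z^{(2)}$. The left side of (9) then vanishes for every $\dot g$, so $YTz=0$ and hence $z=0$. Thus $H$ embeds in $\mathbb R^m/Z^{(2)}$. Since $\dim H\ge m-k$, we conclude that $\dim Z^{(2)}\le k$.

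Take a basis $z_1,\dots,z_q$ of $Z$ in reduced echelon form. The pivot coordinates show that the squares $z_l\circ z_l$ are independent. Therefore

$$m-k-1\le q\le\dim Z^{(2)}\le k,$$

and so $m\le2k+1$. If $m\le2k$, we are done.

Suppose that $m=2k+1$. Then $m\ge3$, $q=k$, and the squares span $Z^{(2)}$. For $l\ne l'$, the product $z_l\circ z_{l'}$ vanishes at every pivot, so it is zero. The basis vectors thus have disjoint supports.

Each $z_l$ has sum zero, so its support has at least two elements. If the support were $\{r,s\}$, we would have $\alpha_r=\alpha_s$. We would also have $v_r\ne v_s$, since $Y$ is injective on $H$. Orthogonality of heads $r$ and $s$ to a third head $s'$ would then give (7), which was excluded. So each support has at least three elements, and $3k\le2k+1$. This forces $m=3$ and $k=1=k_3$. ∎

A dataset has finitely many classes, so we need a finite form of this obstruction.

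**Lemma 3.** *Let $k<k_m$ and $p\ge1$. There is an integer $M\ge1$ such that the grid $\Gamma_{p,k}=\{-M,\dots,M\}^p$ satisfies $\delta\Gamma_{p,k}\not\subseteq S_k(V)$ for all $V$ and all $\delta>0$.*

*Proof.* The set $\{(V,g):g\in S_k(V)\}$ is semialgebraic. Membership in it is therefore determined by the signs of finitely many polynomials. Let $M\ge1$ bound the sum of their degrees.

Fix $V$, and let $Q(g)$ be the product of those polynomials that do not vanish identically in $g$. Near a point where $Q\ne0$, all the signs are constant. Such a point cannot lie in $S_k(V)$, by Lemma 2. So $Q$ vanishes on $S_k(V)$. A nonzero polynomial of degree at most $M$ cannot vanish on a grid with $2M+1$ values in each coordinate. ∎

We next build datasets with a prescribed minimizer. Given $F$, let $q(x)$ be the softmax of $F^\top x$. Take finitely many points $x$ at which $q(x)$ is rational, with common denominator $n_0$. A *block at $x$* consists of $n_0$ samples equal to $x$, of which $n_0q_j(x)$ have label $j$.

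On a dataset made of blocks, a head $(F',b')$ with softmax probabilities $q'$ satisfies

$$L(F',b')-L(F,0)=n_0\sum_{\text{blocks}}\mathrm{KL}\big(q(x)\,\|\,q'(x)\big).\tag{10}$$

Hence $(F,0)$ is a minimizer. Our blocks come in pairs $\pm ze_l$, where $e_l$ is a coordinate vector and $z>0$. For these,

$$\log\frac{q'_j(\pm ze_l)}{q'_1(\pm ze_l)}=\pm z\,e_l^\top(f'_j-f'_1)+b'_j-b'_1.\tag{11}$$

Consider a sequence of heads. If both divergences of a pair stay bounded, then $e_l^\top(f'_j-f'_1)$ stays bounded by (11). If both tend to zero, then $e_l^\top(f'_j-f'_1)\to e_l^\top(f_j-f_1)$ and $b'_j-b'_1\to0$.

**Theorem 4.** *For all $2\le m\le d$, there is a dataset whose kernel has exactly $k_m-1$ zero eigenvalues and on which every orthogonal system has $J>mL^*$.*

*Proof.* Put $k=k_m-1$ and $p=d-k$. Take one class with weight $(g,0)\in\mathbb R^p\times\mathbb R^k$ for each $g\in\Gamma_{p,k}$. Place blocks at $\pm(\log2)e_l$ for $l\le p$. The probabilities at these points are rational, and $K$ has rank $p$.

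If $J=mL^*$, every head is a minimizer. By (10) and (11), the weight of class $g$ in head $r$ then has first $p$ coordinates $g+v_r$, where $v_r$ does not depend on $g$. Orthogonality gives $\Gamma_{p,k}\subseteq S_k(V)$, contrary to Lemma 3. ∎

It follows that no bound of the form (1), with any finite coefficients, can use only the $k_m-1$ smallest eigenvalues.

The theorem also shows that the large weights in Thm. 1 are necessary. For $m\ge4$ this dataset has $\lambda_d=0$, so $\inf J=mL^*$. A minimizing sequence with bounded weights would have a subsequence along which the weights converge. By (11), the bias differences would converge too, and the infimum would be attained.

We turn to the coefficient $A$. The next lemma shows that when only one coordinate is free, the form of the heads in the proof of Thm. 1 is forced in the limit.

**Lemma 4.** *Let $m\ge4$. Let $g_1=0,g_2,\dots,g_c\in\mathbb R^p$ be a list that contains $\delta\Gamma_{p,1}$ for some $\delta>0$. Suppose that a sequence of orthogonal systems in $\mathbb R^p\times\mathbb R$ satisfies*

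$$f_j^r-f_1^r\to(g_j,\beta_{jr})\qquad\text{for all }j,r.$$

*Then there are $w_1,\dots,w_m\in\mathbb R^p$ such that $\beta_{jr}=-w_r^\top g_j$ for all $j,r$, and $w_r^\top w_s=-1$ for $r\ne s$.*

*Proof.* Write $V_r=f_1^r$ and $x_{jr}=f_j^r-V_r$. The $V_r$ are mutually orthogonal, and

$$V_r^\top x_{js}+V_s^\top x_{jr}+x_{jr}^\top x_{js}=0\qquad(r\ne s).\tag{12}$$

We pass to subsequences freely, and relabel the heads so that $\|V_1\|\ge\dots\ge\|V_m\|$.

If $V_1$ stayed bounded, a limit of the systems would put all the $g_j$ in one set $S_1(V)$. This contradicts Lemma 3, since $k_m\ge2$. So we may assume that $\|V_1\|\to\infty$ and

$$V_r/\|V_1\|\to U_r=(\omega_r,\tau_r)\in\mathbb R^p\times\mathbb R.$$

The $U_r$ are mutually orthogonal, and $\|U_1\|=1$. Dividing (12) by $\|V_1\|$ and taking the limit gives

$$\tau_r\beta_{js}+\tau_s\beta_{jr}+(\omega_r+\omega_s)^\top g_j=0\qquad(r\ne s).\tag{13}$$

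*Step 1: no $U_r$ is zero.* Suppose that $U_m=0$, and put $x_j=(g_j,\beta_{jm})$. By (13), every $U_r$ is perpendicular to every $x_j$. The $g_j$ span $\mathbb R^p$, so the $x_j$ span exactly $U_1^\perp$. Each $U_r$ is thus a multiple of $U_1$, which gives $U_r=0$ for $r\ge2$.

Also $\tau_1\ne0$, since otherwise the unit vector $\omega_1$ would be perpendicular to all the $g_j$. Equation (13) for the pairs $(1,s)$ now shows that $\beta_{js}=\beta_{jm}$ for $s\ge2$. Hence $x_{js}\to x_j$ for all $s\ge2$.

Let $t=\max(1,\|V_2\|)$. We may assume that $1/t\to\theta$ and $V_s/t\to U'_s$ for $s\ge2$. The $U'_s$ are mutually orthogonal and lie in $U_1^\perp$. Dividing (12) by $t$ gives

$$(U'_r+U'_s)^\top x_j+\theta\|x_j\|^2=0\qquad\text{for distinct }r,s\in\{2,3,4\}.$$

Subtracting these equations shows that $U'_2=U'_3=U'_4$, because the $x_j$ span $U_1^\perp$. These vectors are orthogonal, so they are zero. Then $\|V_2\|\to0$ and $\theta=1$, so every $x_j$ is zero. This is a contradiction. The $U_r$ are therefore nonzero, and hence linearly independent.

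*Step 2: $\beta_{jr}$ is linear in $g_j$.* If $\tau_r=\tau_s=0$ for some $r\ne s$, then (13) gives $U_r+U_s=0$. So at most one $\tau_r$ vanishes.

Take three heads with $\tau_r\ne0$. Dividing (13) by $\tau_r\tau_s$ expresses the three pairwise sums of their values $\beta_{jr}/\tau_r$ as linear functions of $g_j$. Each of these three $\beta_{jr}$ is thus linear in $g_j$, and (13) extends this to the other heads.

Write $\beta_{jr}=-w_r^\top g_j$ and $W_r=(w_r,1)$. Then (13) becomes

$$\tau_rW_s+\tau_sW_r=U_r+U_s\qquad(r\ne s).\tag{14}$$

*Step 3: the $\tau_r$ are equal.* For distinct $r,s,r',s'$, substituting (14) shows that

$$\tau_{r'}\tau_{s'}(U_r+U_s)+\tau_r\tau_s(U_{r'}+U_{s'})$$

is symmetric in the four indices. Exchange $s$ and $r'$, and compare the coefficients of $U_r$. This gives $\tau_{r'}\tau_{s'}=\tau_s\tau_{s'}$. Given $s$ and $r'$, at least two indices remain, so we can choose $s'$ with $\tau_{s'}\ne0$. All the $\tau_r$ thus equal one number $\tau\ne0$.

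Now (14) reads $\tau(W_r+W_s)=U_r+U_s$ for all pairs, which implies $\tau W_r=U_r$. The $W_r$ are therefore mutually orthogonal, that is, $w_r^\top w_s=-1$. ∎

**Theorem 5.** *Let $4\le m\le d$, $a\ge0$, $\rho>0$ and $\varepsilon>0$. There is a dataset with a simple smallest eigenvalue $\lambda_d>0$, and with a minimizer of radii $a$ and $\rho$, on which every orthogonal system satisfies*

$$J\ge mL^*+(A-\varepsilon)\lambda_d.$$

*Proof.* Put $p=d-1$. Let $M$ be the integer that defines $\Gamma_{p,1}$, and put $\delta=\rho/(pM)$. Form a list $\mathcal G$ from $\delta\Gamma_{p,1}$ and $Q$ copies of each vector $\pm\rho e_l$, $l\le p$. The smallest ball containing $\mathcal G$ has radius $\rho$, and all coordinates are integer multiples of $\delta$. A uniformly chosen entry of $\mathcal G$ has a symmetric distribution with covariance $\sigma^2I$, where $\sigma^2\to\rho^2/p$ as $Q\to\infty$.

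For each entry $g$ of $\mathcal G$, take two classes with weights $(g,a)$ and $(g,-a)$. Number the classes so that $g_1=0$. Choose $z>0$ with $e^{2za}$ rational. Place one block at each of $\pm ze_d$, and $N$ blocks at each of $\pm\delta^{-1}(\log2)e_l$ for $l\le p$.

The kernel is diagonal. For large $N$, its smallest eigenvalue is $\lambda_d=2n_0z^2$, which is simple and has eigenvector $e_d$. The minimizer is unique up to shifts, and its radii are $a$ and $\rho$.

Let $\Delta_N=\inf J-mL^*$. By (10), $\Delta_N$ is nondecreasing in $N$. By Thm. 1 it is bounded, so it has a limit $\Delta$. For each $N$, choose an orthogonal system with $J-mL^*\le\Delta_N+1/N$.

In these systems, the divergences at the repeated blocks are $O(1/N)$, and those at $\pm ze_d$ are bounded. By (11), along a subsequence,

$$b_j^r-b_1^r\to0\qquad\text{and}\qquad f_j^r-f_1^r\to(g_j,\beta_{jr}).$$

Lemma 4 gives $\beta_{jr}=-w_r^\top g_j$, with $w_r^\top w_s=-1$ for $r\ne s$. Expanding $\|\sum_rw_r\|^2\ge0$, we find

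$$\sum_r\|w_r\|^2\ge m(m-1).\tag{15}$$

We now compute the limiting divergences at $\pm ze_d$. Regard a class as a pair consisting of an entry $g$ and a sign $\chi\in\{-1,1\}$. Under the true distribution these are independent, $g$ is uniform, and $\chi$ has probability proportional to $e^{\pm za\chi}$. Under the limiting distribution of head $r$ they are again independent, $\chi$ is uniform, and $g$ has probability proportional to $e^{\mp zw_r^\top g}$.

Each of the two divergences therefore equals

$$\kappa(za)+\log\mathbb E_g\cosh(zw_r^\top g),\qquad\text{where }\kappa(x)=x\tanh x-\log\cosh x.$$

Use $\cosh x\ge1+x^2/2$, then $\sum_r\log(1+x_r)\ge\log(1+\sum_rx_r)$ for $x_r\ge0$, and finally (15). Keeping only the blocks at $\pm ze_d$ in (10), we obtain

$$\frac\Delta{\lambda_d}\ge\frac{m\,\kappa(za)+\log\big(1+\frac12z^2\sigma^2m(m-1)\big)}{z^2}.$$

Since $\kappa(x)=x^2/2+O(x^4)$, the right side tends to $\frac m2\big(a^2+(m-1)\sigma^2\big)$ as $z\to0$. This in turn tends to $A$ as $Q\to\infty$. Choose $Q$ large, then $z$ small with $e^{2za}$ rational, and then $N$ large. This gives $\Delta_N\ge(A-\varepsilon)\lambda_d$. ∎

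Thms. 1 and 5 determine the worst case exactly. For $4\le m\le d$, $a\ge0$ and $\rho>0$,

$$\sup\ \frac{\inf J-mL^*}{\lambda_d}=\frac m2\Big(a^2+\frac{m-1}{d-1}\rho^2\Big).$$

The supremum is over all full rank datasets in $\mathbb R^d$ with radii $a$ and $\rho$, with any numbers of samples and classes.

## 6. Conclusions

The multiverse loss asks less of a representation than (1) suggests. One null direction lets as many as $d$ orthogonal heads approach the optimal loss, and $k\ge2$ null directions guarantee exact optimality for precisely $2k$ heads, when the dimension allows that many. Between these two regimes the weights may have to diverge.

We have not determined the best coefficient for $m=2,3$, or the best dependence on the weight norm in Thm. 1. Like (1), our results concern a fixed representation, and they do not describe which representation training will select.
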